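# Dimension Reduction and Variable Selection for Multinomial Logistic Regression with More Classes Than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse reduced-rank multinomial logistic regression, the column space of the coefficient matrix reduces the dimension and its nonzero rows select the variables. Existing guarantees require more observations $n$ than classes $q$. We determine how many observations these two features need when most classes are never observed. For covariates of mixed continuous and discrete type, testing whether the column space lies in a given subspace $E$ has critical sample size $q^{1-1/\tau(E)}$. Here $\tau(E)\in\{2,3,\dots,\infty\}$ is an explicit convexity invariant of $E$ and the levels of the discrete covariates, and every value occurs. For one linear constraint in a factorial design, we also obtain the minimax separation rate. Uniformly consistent estimation of the column space needs $n\gg\sqrt q$ if at most one covariate is discrete, and $n\ge q^{1-o(1)}$ otherwise. With independent covariates, variable selection always has threshold $\sqrt q$.

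**Keywords:** multinomial logistic regression • reduced-rank regression • variable selection • many classes • sample complexity

## 1. Introduction

Multinomial logistic regression is routinely applied to responses with very many categories, such as words, products, or identities. Wen et al. (2023) make the model interpretable by requiring its coefficient matrix to have rank at most $r$ and at most $s$ nonzero rows. With $p$ covariates and $q$ classes, their error bound has order $\{rqs\log(pq)/n\}^{1/2}$, and they deduce support recovery from a bound of this kind.

Such a bound is informative only when $n\gg q$. For the whole matrix, some such requirement is unavoidable, because an unobserved class cannot be fitted. However, the column space and the row support have descriptions that do not grow with $q$.

In this paper, we ask how many observations these two objects need, and whether they need the same number. Both can be learned when almost every class is absent from the sample, but the answer depends on arithmetic. Take two independent binary covariates. Testing that they act only through $x_1+x_2$ takes about $q^{1/2}$ observations. For $x_1+2x_2$ it takes $q^{3/4}$, and for $x_1+\sqrt2\,x_2$ it takes $q^{1-o(1)}$.

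### 1.1. Main Contributions

First, we characterize exactly what groups of at most $t$ observations with a common label reveal about the column space (Theorem 1). The characterization is a convexity condition on finitely many sums of design points. It allows arbitrary dependence among the discrete covariates.

Second, we derive the critical sample size for testing every linear reduction, with matching upper and lower bounds (Theorem 2). For one linear constraint in a factorial design, an explicit test attains the minimax separation rate (Theorem 3).

Third, we prove a dichotomy for estimating the column space (Theorem 4). Two discrete covariates move the threshold from $\sqrt q$ to $q^{1-o(1)}$, even when the rank and the relevant variables are known. Between these thresholds, variables can be selected although the dimension cannot be consistently reduced.

### 1.2. Literature Review

Abramovich et al. (2021) obtain minimax excess risks for sparse multinomial classification and show that consistent classification fails once the parameters outnumber the observations. Abramovich and Pensky (2019) study feature selection among many Gaussian classes, all of them observed. Their threshold already contains the square root of the number of classes. A similar term appears in the rates of Niu et al. (2024) for a subspace shared by many linear regressions. The exponent $1/2$ is therefore expected. The other exponents, and the rule that selects among them, are new to our knowledge. Bing et al. (2026) estimate latent subspaces in softmax mixtures, but there the categories have observed features.

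The closest phenomenon occurs in distribution testing. Acharya et al. (2017) show that the Rényi entropy of order $\alpha>1$ on $q$ symbols needs about $q^{1-1/\alpha}$ samples for integer $\alpha$ and nearly $q$ samples otherwise; see Wang (2026) for sharp noninteger bounds. There, the relevant order is part of the definition of the target. Here it has to be found from the design and the subspace. Our passage from matched moments to lower bounds follows Raskhodnikova et al. (2009) and Valiant (2011), together with the multinomial–Poisson transformation (Baker 1994). Conditional independence tests (Canonne et al. 2018) do not solve our problem: since $x_1+2x_2$ determines two binary covariates, conditional independence given that index holds trivially.

Failures of identification caused by incidental parameters are familiar in short panels (Johnson 2004, Chamberlain 2010). The need for continuous regressors is familiar in semiparametric index models (Ichimura and Lee 1991). Our model is identified for every $q$, and related obstructions appear as sample size thresholds. One step of our construction, realizing a discretely convex function by log-moments, is the idea behind the tropical moment cones of Blekherman et al. (2022). Algorithm 2 is a form of facial reduction (Borwein and Wolkowicz 1981).

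### 1.3. Organization

Section 2 presents the procedures and the invariant $\tau$. Section 3 states the results, Section 4 works out examples, and Section 5 discusses limitations. All proofs are in the appendix.

## 2. Method and Algorithm

### 2.1. The Model and the Two Problems

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\{1,\dots,q\}$ with

$$\Pr(y=k\mid x)=\frac{\exp(c_k^\top x)}{\sum_{l=1}^q\exp(c_l^\top x)},\qquad c_k\in[-L,L]^p. \tag{1}$$

With the first class as pivot, the coefficient matrix is $\mathbf C=(c_2-c_1,\dots,c_q-c_1)$. Let $\mu=q^{-1}\sum_k\delta_{c_k}$. The notation in Table 1 applies to any compactly supported law $\mu$.

**Table 1.** Notation

| Notation | Description |
|---|---|
| $\psi_\mu(z)$ | $\log\int e^{c^\top z}\,d\mu(c)$ |
| $\Sigma(\mu)$, $\mathcal E(\mu)$ | Covariance matrix of $\mu$ and its range |
| $P_E$ | Orthogonal projection onto a subspace $E$ |
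| $V_E(\mu)$ | $\operatorname{tr}\{(I-P_E)\Sigma(\mu)\}$ |
| $\mathcal M$ | Probability laws on $[-L,L]^p$ |
| $\mathcal M_{r,\lambda}$ | Laws in $\mathcal M$ whose covariance has rank $r$ and $r$th eigenvalue at least $\lambda$ |

The column space of $\mathbf C$ is $\mathcal E(\mu)$. The first problem is to test

$$H_0:\ \mathcal E(\mu)\subseteq E\qquad\text{against}\qquad H_1:\ V_E(\mu)\ge\varepsilon. \tag{2}$$

Coordinate subspaces $E$ give tests of variable selection. Let $R_E(n,q,\varepsilon)$ be the infimum, over all tests, of the sum of the two worst-case error probabilities.

The second problem is to estimate the column space. Its minimax risk is

$$R_{r,\lambda}(n,q)=\inf_{\hat P}\ \sup_{c_1,\dots,c_q:\ \mu\in\mathcal M_{r,\lambda}}\mathbb E\|\hat P-P_{\mathcal E(\mu)}\|_{\rm op}.$$

Except in Proposition 3, the dimension $p$, the bound $L$, and the law of $x$ are fixed and known, while $q\to\infty$. Constants $C$ do not depend on $n$ or $q$.

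### 2.2. Collision Matching

A *collision* is a group of observations with the same label. Define

$$K_\mu(x_1,\dots,x_l)=\exp\Big\{\psi_\mu\Big(\sum_i x_i\Big)-\sum_i\psi_\mu(x_i)\Big\}.$$

This function is unchanged when $\mu$ is translated. Two laws are *$t$-equivalent* if their functions $K$ agree on the support of the covariates for all $l\le t$.

For a continuous, compactly supported $f$ on $(\mathbb R^p)^l$, put $T_f(\mu)=\mathbb E\{fK_\mu\}$, where the arguments are independent copies of $x$. Estimate it by

$$\hat T_f=\frac{q^{l-1}}{n(n-1)\cdots(n-l+1)}\sum_{i_1,\dots,i_l\ \text{distinct}}f(x_{i_1},\dots,x_{i_l})\,\mathbf 1\{y_{i_1}=\dots=y_{i_l}\},$$

with $\hat T_f=0$ if $l>n$.

**Proposition 1.** *For $n\ge l$, the statistic $\hat T_f$ is unbiased for $T_f(\mu)$, and*
$$\operatorname{Var}(\hat T_f)\le C_f\sum_{j=1}^l q^{j-1}/n^j .$$

**Algorithm 1** (Collision Matching)

**Input:** The data, an order $t\in\{2,3,\dots,\infty\}$, and a weakly closed set $\mathcal M'\subseteq\mathcal M$.

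1. Fix a sequence $f_1,f_2,\dots$ that contains a family determining the locally finite measures on $(\mathbb R^p)^l$, for each integer $2\le l\le t$.
2. Minimize $\sum_i2^{-i}\min\{1,|\hat T_{f_i}-T_{f_i}(\nu)|\}$ over $\nu\in\mathcal M'$, to within $1/q$.

**Output:** The resulting law $\hat\mu$.

### 2.3. The Collision Order of a Subspace

Write $x=(u,w)$, where $u\in\mathbb R^{p-d}$ holds the continuous covariates and $w$ takes values in a finite set $\mathcal W\subset\mathbb R^d$. Identify $\mathbb R^d$ with $\{0\}\times\mathbb R^d$. Given $E$, set

$$E_0=E\cap\mathbb R^d,\qquad N=\text{the orthogonal complement of }E_0\text{ in }\mathbb R^d .$$

A *$t$-list* $\zeta$ is a list of at most $t$ points of $\mathcal W$, possibly empty and with repetitions allowed. Its sum $z(\zeta)$ is a *$t$-sum*. For $h:\mathcal W\to\mathbb R$, let $h(\zeta)$ be the sum of $h$ over the list.

**Definition 1.** A *$t$-witness* is a subspace $F\subsetneq N$ together with a function $h:\mathcal W\to\mathbb R$ having the following property. Whenever $t$-lists $\zeta_0,\dots,\zeta_m$ and positive weights $\theta_1,\dots,\theta_m$ with sum one satisfy

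$$z(\zeta_i)-z(\zeta_0)\in N\ \text{ for all } i,\qquad \sum_i\theta_iz(\zeta_i)-z(\zeta_0)\in F, \tag{3}$$

we have

$$\sum_i\theta_ih(\zeta_i)\ge h(\zeta_0), \tag{4}$$

and the inequality is strict unless every $z(\zeta_i)-z(\zeta_0)$ lies in $F$. The *collision order* $\tau(E)$ is the least $t\ge2$ for which no $t$-witness exists, or $\infty$ if there is no such $t$.

To interpret the definition, suppose that all covariates are discrete and that $\mu$ is centered and satisfies $H_0$. Then $\psi_\mu$ is constant along $N$. A $t$-equivalent law $\nu$ has $\psi_\nu=\psi_\mu+h$ on $t$-sums, for some $h$. Inequality (4) expresses the convexity of $\psi_\nu$, and $F$ collects the directions of $N$ in which $\psi_\nu$ is flat.

Call the design *factorial* if $\mathcal W=\prod_j\{0,1,\dots,m_j\}$ with all $m_j\ge1$. In that case $h$ can be eliminated.

**Algorithm 2** (Deciding Whether $\tau(E)\le t$ in a Factorial Design)

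1. Set $F=\{0\}$.
2. While (3) has a solution with some $z(\zeta_i)-z(\zeta_0)\notin F$, enlarge $F$ by the span of these differences.

**Output:** "Yes" if $F=N$, and "no" otherwise.

There are at most $d$ enlargements. Each search is a linear program for each choice of $z(\zeta_0)$.

**Proposition 2.**

*(a) If $N$ is spanned by differences of $l$-sums, with $l\ge1$, then $\tau(E)\le2l$. If this holds for no $l$, then $\tau(E)=\infty$.*

*(b) Algorithm 2 is correct for every $t\ge2$.*

*(c) If the design is factorial and $N$ is spanned by an integer vector $a$ with coprime entries, then*
$$\tau(E)=\max\Big\{2,\ \max_j\big\lceil 2|a_j|/m_j\big\rceil\Big\}.$$

## 3. Theoretical Properties

### 3.1. Preliminaries

Theorems 1–4 assume the following conditions.

**Condition 3.1.** *The set $\mathcal W$ spans $\mathbb R^d$, and each of its points has positive probability. For each $w\in\mathcal W$, no nonzero real-analytic function on $\mathbb R^{p-d}$ vanishes on the support of $u$ given $w$.*

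**Condition 3.2.** *$\mathbb E\exp(b\|x\|)<\infty$ for every $b>0$.*

**Remark 1.** The second part of Condition 3.1 holds if $u$ has a conditional density. Gaussian covariates satisfy both conditions, and the cases $d=0$ and $d=p$ are allowed. A constant covariate may be included in $w$, so bounded class intercepts are covered.

### 3.2. Main Results

**Theorem 1** (What Collisions Determine)**.** *Let $t\ge2$ be an integer. There exist compactly supported $t$-equivalent laws $\mu,\nu$ with $\mathcal E(\mu)\subseteq E$ and $\mathcal E(\nu)\not\subseteq E$ if and only if $t<\tau(E)$.*

Collisions of size $t$ first appear when $n$ has order $q^{1-1/t}$. The next theorem shows that no procedure can succeed before collisions of the required size appear.

**Theorem 2** (Critical Sample Size)**.** *Let $E$ be a proper subspace. There is $L_0\ge0$, depending only on $E$ and $\mathcal W$, such that the following are equivalent for every $L>L_0$ and every sequence $n=n(q)$.*

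*(i) $R_E(n,q,\varepsilon)\to0$ for every $\varepsilon>0$.*

*(ii) $n/q^{1-1/t}\to\infty$ for every integer $2\le t\le\tau(E)$.*

*Statement (ii) implies (i) for every $L$. One can take $L_0=0$ when $\tau(E)\in\{2,\infty\}$.*

For finite $\tau(E)$, statement (ii) says that $n\gg q^{1-1/\tau(E)}$. For $\tau(E)=\infty$, it says that $\liminf\log n/\log q\ge1$. For a single constraint, we can also determine the dependence on $\varepsilon$.

**Theorem 3** (Minimax Separation Rate)**.** *Let $d=p$, let the design be factorial, and let $E=a^\perp$ for an integer vector $a$ with coprime entries. Write $\tau=\tau(E)$. For $q^{1-1/\tau}\le n\le q$, put*
$$\varepsilon_*=\big(q^{\tau-1}/n^\tau\big)^{1/2}.$$
*For every $L>0$ there is a constant $C$ such that, for all large $q$,*
$$R_E(n,q,\varepsilon)\le C\varepsilon_*^2/\varepsilon^2\ \text{ for all }\varepsilon>0,\qquad R_E(n,q,\varepsilon_*/C)\ge1/4 .$$

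In this range, the sample complexity therefore has order $q^{1-1/\tau}\varepsilon^{-2/\tau}$. The optimal test estimates one second difference of $\psi_\mu$.

**Theorem 4** (Estimation of the Column Space)**.** *Let $1\le r<p$ and $0<\lambda\le L^2/25$.*

*(a) If $d\le1$, then $R_{r,\lambda}(n,q)\to0$ if and only if $n/\sqrt q\to\infty$.*

*(b) If $d\ge2$, then $R_{r,\lambda}(n,q)\to0$ if and only if $\liminf\log n/\log q\ge1$. Necessity persists when the row support is known.*

*(c) Let $t\ge2$ be an integer and $n/q^{1-1/t}\to\infty$. Run Algorithm 1 with order $t$ over $\mathcal M_{r,\lambda}$. For each $E$ with $\tau(E)\le t$, the estimator $P_{\mathcal E(\hat\mu)}$ is consistent, uniformly over $\mu\in\mathcal M_{r,\lambda}$ with $\mathcal E(\mu)=E$.*

For a typical subspace, what matters is whether there are at least as many continuous covariates as the rank.

**Corollary 1** (Typical Subspaces)**.** *Let $1\le r<p$. Almost every $r$-dimensional subspace $E$ has $\tau(E)=2$ if $r\le p-d$, and $\tau(E)=\infty$ if $r>p-d$.*

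For comparison, we record that variable selection keeps the exponent $1/2$ in high dimensions. The rule is a paired version of the screening statistic of Abramovich and Pensky (2019). Within each class, pair the observations in order of appearance, obtaining $W$ disjoint pairs in total. Let $S_j$ be the average of $(x_{ij}-\mathbb Ex_j)(x_{i'j}-\mathbb Ex_j)$ over the pairs $(i,i')$. Select variable $j$ if $W\ge1$ and $S_j>2\{\log(pW)/W\}^{1/2}$.

**Proposition 3.** *Let the $p\ge2$ covariates be independent, with values in $[0,1]$ and variances at least $\sigma^2>0$. Suppose that $\mathbf C$ has at most $s$ nonzero rows, each with $\Sigma(\mu)_{jj}\ge\lambda$. Put $H=\min(n,n^2/q)$. There is $C=C(s,L,\lambda,\sigma)$ such that, if $H\ge C\log p$, the rule recovers the row support with probability at least $1-C/H$.*

Take, for example, independent Bernoulli$(1/2)$ covariates, $1\le r<s\le p$, $p$ polynomial in $q$, and $n=q^\alpha$ with $1/2<\alpha<1$. Proposition 3 selects the variables consistently. By Theorem 4(b), applied to $r+1$ coordinates, no estimator of the column space is uniformly consistent.

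## 4. Examples

In Table 2, "acts through $b^\top x$" means $E=\operatorname{span}(b)$.

**Table 2.** Critical sample sizes

| Support of $x$ | Null hypothesis | $\tau$ | Critical $n$ |
|---|---|---|---|
| $\{0,1\}^2$ | Acts through $x_1+x_2$ | 2 | $q^{1/2}$ |
| $\{0,1\}^2$ | Acts through $x_1+2x_2$ | 4 | $q^{3/4}$ |
| $\{0,1\}^2$ | Acts through $x_1+\sqrt2x_2$ | $\infty$ | $q^{1-o(1)}$ |
| $[0,1]\times\{0,1\}$ | Acts through $x_1+\sqrt2x_2$ | 2 | $q^{1/2}$ |
| $\{0,1\}^3$ | $x_3$ is irrelevant | 2 | $q^{1/2}$ |
| $\{0,1\}^3$ | Acts through $x_1+x_2+kx_3$, integer $k\ge2$ | $k$ | $q^{1-1/k}$ |
| $\{000,110,101,011\}$ | $x_3$ is irrelevant | 4 | $q^{3/4}$ |

The first five rows follow from Proposition 2.

**Every order occurs.** In the sixth row, $N=\{a:a_1+a_2+ka_3=0\}$. For $t\ge2$, Algorithm 2 can first add $(1,-1,0)$ to $F$. A further enlargement needs three $t$-sums in one coset of $N$ with distinct third coordinates. Their values of $z_1+z_2$ then differ by at least $2k$, which forces $t\ge k$. At $t=k$, the points $(k,k,0)$, $(k,0,1)$, and $(0,0,2)$ give the enlargement.

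**Covariance conditions do not determine the threshold.** In the last row, record a list by its counts of $110$, $101$, and $011$. Two sums differ by a multiple of $e_3$ exactly when their counts differ by a multiple of $(-1,1,1)$. For $t\le3$, each coset of $N$ thus contains at most two $t$-sums, and $(\{0\},0)$ is a witness. For $t=4$, the counts $(2,0,0)$, $(1,1,1)$, and $(0,2,2)$ give equality in (4) for every $h$, so no witness exists. The uniform laws on this set and on $\{0,1\}^3$ have the same mean and covariance, but their thresholds differ.

In every row with $2<\tau<\infty$, Lemma 1 of the appendix applies at order $\tau-1$. Hence all entries of Table 2 hold for every $L>0$.

## 5. Discussion

With more classes than observations, the cost of learning a reduction is set by the smallest collisions that can certify it. Dimension reduction and variable selection can therefore require very different sample sizes.

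The results have several limitations. Outside the cases identified above, the lower bound in Theorem 2 is proved only for large enough $L$. When $\tau(E)=\infty$, the threshold concerns arbitrarily small departures: for each fixed $\varepsilon$, some power of $q$ below one suffices, as shown in Section A.4. Algorithm 1 establishes attainability, and we do not claim that it is computationally efficient. Finally, bounded coefficients make the class frequencies comparable, so heavy-tailed frequencies are not covered.

## Appendix. Proofs

### A.1. Propositions 1 and 2 and Corollary 1

**Proof of Proposition 1.** By (1), $\Pr(y=k\mid x)=q^{-1}\exp\{c_k^\top x-\psi_\mu(x)\}$. Summing over $k$ gives
$$\Pr(y_1=\dots=y_l\mid x_1,\dots,x_l)=q^{1-l}K_\mu(x_1,\dots,x_l),$$
which proves unbiasedness.

Terms with disjoint index sets are independent. If two terms share $j\ge1$ indices, their product vanishes unless $2l-j$ labels agree. On the support of $f$, this has conditional probability at most $Cq^{1-2l+j}$. Such pairs form a fraction at most $Cn^{-j}$ of all pairs. Multiplying by $q^{2l-2}$ gives the bound. ∎

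**Proof of Proposition 2.** Applying (4) with $m=1$ in both directions shows that every witness satisfies

$$z(\zeta)-z(\zeta')\in F\quad\Longrightarrow\quad h(\zeta)=h(\zeta'). \tag{5}$$

(a) Let $\zeta,\zeta'$ be $l$-lists with $z(\zeta)-z(\zeta')\in N$. Take the concatenations $\zeta_1=\zeta\zeta$, $\zeta_2=\zeta'\zeta'$, and $\zeta_0=\zeta\zeta'$, with equal weights. Then (3) holds and (4) is an equality. So $z(\zeta)-z(\zeta')\in F$ for every $2l$-witness, which proves the first claim.

For the second claim, let $F$ be the span of all differences of sums that lie in $N$. Then $F\ne N$, and $(F,0)$ is a $t$-witness for every $t$.

(b) Let $F^*$ be the final subspace of the algorithm. If $F^*\neq N$, then $(F^*,0)$ is a witness.

Conversely, let $(F,h)$ be a witness. By (5), $h(0)=0$ and $h(w+e_j)=h(w)+h(e_j)$ whenever $w$ and $w+e_j$ lie in $\mathcal W$. Hence $h$ is linear. We show by induction that the current subspace of the algorithm lies in $F\cap\ker h$. If it does, the next solution of (3) gives equality in (4). Its differences therefore lie in $F$, and by (5) they lie in $\ker h$. Thus $F^*\subseteq F\ne N$.

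(c) The $t$-sums are the integer points of $\prod_j[0,tm_j]$. Algorithm 2 enlarges $\{0\}$ exactly when this box contains integer points $z-a$, $z$, and $z+a$. This happens exactly when $2|a_j|\le tm_j$ for all $j$. ∎

**Proof of Corollary 1.** If $r\le p-d$, then almost surely $E_0=\{0\}$. So $N=\mathbb R^d$ is spanned by differences of 1-sums. If $r>p-d$, then $N$ is almost surely a nonzero proper subspace of $\mathbb R^d$, and its law is rotation invariant. It almost surely contains none of the countably many nonzero differences of sums. Apply Proposition 2(a). ∎

### A.2. Theorem 1

A $t$-witness is also a witness at every lower order. Hence $t<\tau(E)$ if and only if a $t$-witness exists.

**An equivalent pair gives a witness.** Center $\mu$ and $\nu$, and put
$$E'=\mathcal E(\nu),\qquad \tilde F=E^\perp\cap E'^\perp,\qquad D=\psi_\nu-\psi_\mu.$$
Then $\tilde F\ne E^\perp$. The function $\psi_\mu$ is invariant along $E^\perp$. The function $\psi_\nu$ is invariant along $E'^\perp$ and strictly convex on $E'$.

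Equivalence says that $D(\sum_{i\le l}x_i)=\sum_{i\le l}D(x_i)$ on the support, for $l\le t$. Since $D$ is analytic, Condition 3.1 extends this identity, one argument at a time, to all $x_i\in\mathbb R^{p-d}\times\mathcal W$. Differentiating the case $l=2$ in each continuous argument shows that $\nabla_uD$ equals a constant $\gamma$ on this set. With $h_0(w)=D(0,w)$, we obtain

$$D(u,z(\zeta))=\gamma^\top u+h_0(\zeta) \tag{6}$$

for every $u$ and every nonempty $t$-list. For the empty list, (6) holds at $u=0$.

Let $a\in E^\perp$ have zero discrete part. By (6), $\psi_\nu$ is affine on a line with direction $a$. Hence $a\perp E'$, that is, $a\in\tilde F$.

Projection onto $\mathbb R^d$ maps $E^\perp$ onto $N$, and we have just shown that its kernel lies in $\tilde F$. So the image $F$ of $\tilde F$ is a proper subspace of $N$. Fix a linear right inverse $\iota:N\to E^\perp$ of this projection. Then $\iota(F)\subseteq\tilde F$. Choose $\gamma'\in\mathbb R^d$ such that $(\gamma,0)^\top\iota(a)=\gamma'^\top a$ for $a\in N$, and set $h(w)=h_0(w)+\gamma'^\top w$.

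Given a solution of (3), define
$$\xi_i=(u_0,z(\zeta_0))+\iota\big(z(\zeta_i)-z(\zeta_0)\big),\qquad 0\le i\le m.$$
The discrete part of $\xi_i$ is $z(\zeta_i)$. If the empty list occurs, choose $u_0$ so that the corresponding point $\xi_i$ is zero; otherwise take $u_0=0$. By (6) and the invariance of $\psi_\mu$,
$$\psi_\nu(\xi_i)-\psi_\nu(\xi_0)=h(\zeta_i)-h(\zeta_0).$$

Since $\sum_i\theta_i\xi_i-\xi_0\in\tilde F$, convexity of $\psi_\nu$ gives (4). Equality forces $\xi_1,\dots,\xi_m$ to agree modulo $E'^\perp$ with their average, and hence with $\xi_0$. In that case every $\xi_i-\xi_0$ lies in $\tilde F$, so every $z(\zeta_i)-z(\zeta_0)$ lies in $F$. Thus $(F,h)$ is a witness.

**A witness gives an equivalent pair.** Let $G$ be the orthogonal complement of $F$ in $\mathbb R^d$, so that $G\supsetneq E_0$. Let $\mathcal Y$ be the finite set of projections of $t$-sums onto $G$. By (5), $h(\zeta)$ is a function $\bar h$ of $P_Gz(\zeta)$, and $\bar h(0)=0$. Put
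$$\varphi(v)=A\|P_{E_0}v\|^2+\bar h(v),\qquad v\in\mathcal Y.$$

We claim that, for large $A$, each $v\in\mathcal Y$ has a vector $g_v\in G$ with

$$\varphi(v')-\varphi(v)>g_v^\top(v'-v)\qquad\text{for all }v'\in\mathcal Y\setminus\{v\}. \tag{7}$$

By Motzkin's theorem of the alternative, a finite system $g^\top a_i<b_i$ is solvable if and only if $\sum_i\theta_ib_i>0$ for every probability vector $\theta$ with $\sum_i\theta_ia_i=0$. Apply this to the inequalities $g^\top(v'-v)<\bar h(v')-\bar h(v)$, taken over those $v'\ne v$ with $P_{E_0}v'=P_{E_0}v$. The strict form of (4) is the required condition, so there is a solution $g\in G$.

Set $g_v=g+2AP_{E_0}v$. For each remaining $v'$, the slack in (7) is $A\|P_{E_0}(v'-v)\|^2$ plus a term that does not depend on $A$. This proves the claim.

Next, for $R>0$, place mass $\alpha_v\exp\{R(\varphi(v)-g_v^\top v)\}$ at the point $Rg_v$, for each $v\in\mathcal Y$. The resulting measure has Laplace transform $e^{R\varphi}$ on $\mathcal Y$ if and only if
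$$\sum_{v\in\mathcal Y}\alpha_v\exp\big[R\{\varphi(v)+g_v^\top(v'-v)-\varphi(v')\}\big]=1\qquad\text{for all }v'\in\mathcal Y.$$
By (7), the matrix of this system tends to the identity as $R\to\infty$. For large $R$ it is invertible and the solution is positive.

Positivity persists if we add a sufficiently small multiple of the uniform law on the unit ball of $G$ and solve again for the masses. This gives a compactly supported measure $\nu_0$ with $\psi_{\nu_0}=R\varphi$ on $\mathcal Y$. It is a probability law because $\varphi(0)=0$, and $\mathcal E(\nu_0)=G\not\subseteq E$.

The function $A\|\cdot\|^2$ on $P_{E_0}\mathcal Y$ also has property (7). The same construction inside $E_0$, with the same large $R$, gives a law $\mu_0$ on $E_0$ with $\psi_{\mu_0}(z)=RA\|P_{E_0}z\|^2$ at all $t$-sums. Therefore
$$\psi_{\nu_0}(z(\zeta))-\psi_{\mu_0}(z(\zeta))=R\,h(\zeta)$$
for all $t$-lists. The right side is additive over the list, so $\mu_0$ and $\nu_0$ are $t$-equivalent. Both are supported in $\mathbb R^d$. ∎

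This construction may use large coefficients. The following variant does not.

**Lemma 1.** *Let $F\subsetneq N$, and suppose that the $t$-sums in each coset of $N$ take at most two values modulo $F$. For every $L>0$, there are laws $\mu_0,\nu_0$ on $[-L,L]^d$ with $\mathcal E(\mu_0)\subseteq E_0$, $\mathcal E(\nu_0)\not\subseteq E_0$, and $\psi_{\mu_0}=\psi_{\nu_0}$ at all $t$-sums.*

**Proof.** Choose a nonzero $b\in N\cap F^\perp$ that is orthogonal to no difference of $t$-sums lying in $N\setminus F$. Let $\mu_0$ be uniform on a small ball about the origin in $E_0$. As $\omega$ ranges over the distinct projections of $t$-sums onto $E_0$, the functions $e_\omega(v)=e^{\omega^\top v}$ are linearly independent in $L^2(\mu_0)$.

For $g_1,g_2$ in their span and $\sigma\in\mathbb R$, let $\nu_0$ be the law of $v+(g_2(v)\pm\sigma)b$. Here $v$ has distribution $(1+g_1)\mu_0$, and the sign is fair and independent. We require
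$$\int e_\omega\big\{(1+g_1)e^{\eta g_2}\cosh(\eta\sigma)-1\big\}\,d\mu_0=0$$
for each distinct pair $(\omega,\eta)=(P_{E_0}z,b^\top z)$ arising from a $t$-sum $z$.

These equations hold at $(g_1,g_2,\sigma)=0$. Their derivative in $(g_1,g_2)$ has components $\langle g_1,e_\omega\rangle+\eta\langle g_2,e_\omega\rangle$. It is surjective, because the inner products can be prescribed freely and each $\omega$ occurs with at most two values of $\eta$.

The implicit function theorem gives small solutions $g_1,g_2$ for small $\sigma>0$. Then $1+g_1>0$, and the equation for $z=0$ gives total mass one. Finally, $\sigma>0$ implies $b\in\mathcal E(\nu_0)$. ∎

### A.3. Two Indistinguishability Lemmas

Let $\mathbb P_\mu$ be the law of the sample when $c_1,\dots,c_q$ are drawn independently from $\mu$. Write $\Omega(P,Q)=\int\min(dP,dQ)$, the smallest sum of error probabilities in testing $P$ against $Q$.

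**Lemma 2.** *If $\mu,\nu\in\mathcal M$ and $n=O(\sqrt q)$, then $\liminf\Omega(\mathbb P_\mu,\mathbb P_\nu)>0$.*

**Proof.** Put $B_i=e^{2L\|x_i\|_1}$. Every class has probability at most $B_i/q$ at $x_i$. Given the covariates, all labels are therefore distinct with probability at least $\prod_i(1-nB_i/q)_+$, under either prior. On this event, exchangeability of the classes makes the label sequence uniform over sequences of distinct labels. Hence
$$\Omega\ge\mathbb E\prod_i(1-nB_i/q)_+ .$$

Since $\mathbb EB_1^2<\infty$, we have $\max_inB_i/q\le1/2$ with probability tending to one. By Markov's inequality, $\sum_inB_i/q\le2n^2\mathbb EB_1/q$ with probability at least $1/2$. On both events, the product is at least $\exp(-4n^2\mathbb EB_1/q)$. ∎

**Lemma 3.** *Let $\rho\in\mathcal M$, and let $\mu_0,\nu_0$ be laws on $[-L,L]^d$. Suppose that $K_{\mu_0}=K_{\nu_0}$ on lists of length less than $t$, and that $|K_{\mu_0}-K_{\nu_0}|\le\delta B^l$ on lists of every length $l$. If $n\le q$ and $n\to\infty$, then*
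$$\Omega(\mathbb P_{\rho*\mu_0},\mathbb P_{\rho*\nu_0})\ge\tfrac12\exp(-C\delta^2n^t/q^{t-1})-o(1),$$
*where $C$ and the $o(1)$ term depend only on $t$, $B$, $L$, and the law of $x$.*

**Proof.** *Step 1: A Poisson experiment.* Put $\kappa=An/q$, where the constant $A\ge1$ is chosen in Step 2. For each class $k$, draw $c_k^0\sim\mu_0$. Then draw independent Poisson counts with means $\kappa\exp\{w^\top c_k^0-\psi_{\mu_0}(w)\}$, one for each $w\in\mathcal W$. Let $Q$ be the law of the count vector of one class, and define $Q'$ in the same way from $\nu_0$.

Identify a multi-index with a list of points of $\mathcal W$. Expanding the exponentials in the Poisson probabilities gives
$$Q(\alpha)=\sum_\beta\frac{(-1)^{|\beta|}\kappa^{|\alpha|+|\beta|}}{\alpha!\,\beta!}K_{\mu_0}(\alpha+\beta).$$
Because $\kappa\le A$ and the Poisson means are comparable to $\kappa$,
$$|Q'(\alpha)-Q(\alpha)|\le\frac{\delta\,C^{|\alpha|+1}\kappa^{\max(|\alpha|,t)}}{\alpha!},\qquad Q(\alpha)\ge\frac{\kappa^{|\alpha|}}{C^{|\alpha|+1}\alpha!}.$$

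Since $2\max(|\alpha|,t)-|\alpha|\ge t$, summation gives $\chi^2(Q'\|Q)\le C\delta^2\kappa^t$. The Kullback–Leibler divergence between the $q$-fold products is thus at most $C\delta^2n^t/q^{t-1}$. We use the standard inequality $\Omega\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov 2009, Lemma 2.6).

*Step 2: Simulating the sample.* For each $w$, list the class labels with multiplicities given by their counts, in random order. Given the coefficients, this list is an initial segment, of Poisson length, of an independent sequence with probabilities proportional to $\exp(w^\top c_k^0)$.

Draw $c_1^1,\dots,c_q^1$ from $\rho$ and $x_1,\dots,x_n$ from the design. To generate $y_i$, read unused labels $k$ from the list for $w_i$. Accept each with probability $\exp(x_i^\top c_k^1-L\|x_i\|_1)$, and stop at the first acceptance. With infinite lists, this produces exactly model (1) with $c_k=c_k^0+c_k^1$.

The numbers of labels read are dominated by independent, identically distributed variables with mean $B'=\mathbb Ee^{2L\|x\|_1}$. Choose $A$ so that every list has expected length at least $3B'n$. By the law of large numbers, a list is exhausted with probability $o(1)$.

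The simulation rule is the same under both priors, and applying a common rule cannot decrease $\Omega$. ∎

### A.4. Theorem 2

**Sufficiency.** Use the functions $f_i$ of Algorithm 1 with order $\tau(E)$, and put
$$\Delta(\mu,\nu)=\sum_i2^{-i}\min\{1,|T_{f_i}(\mu)-T_{f_i}(\nu)|\}.$$
This is a continuous pseudometric on the weakly compact set $\mathcal M$. It vanishes exactly on pairs that are equivalent at that order. By (ii) and Proposition 1, each $\hat T_{f_i}$ is uniformly consistent. The triangle inequality then gives

$$\Delta(\hat\mu,\mu)\to0\quad\text{in probability, uniformly over }\mu\in\mathcal M'. \tag{8}$$

If $\tau(E)<\infty$, Theorem 1 shows that $\Delta>0$ on $H_0\times H_1$.

If $\tau(E)=\infty$, choose support points $x_1,\dots,x_p$ that form a basis, as Condition 3.1 permits. The values of $K_\mu$ at lists of these points are the moments of the bounded vector $(\exp\{c^\top x_i-\psi_\mu(x_i)\})_{i\le p}$. They determine its law. Hence laws that are equivalent at all orders are translates of each other, and again $\Delta>0$ on $H_0\times H_1$.

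Both hypotheses are compact, so $\Delta$ has a positive minimum on their product. Take $\mathcal M'=H_0\cup H_1$ and reject when $\hat\mu\in H_1$. By (8), this test proves (i).

For fixed $\varepsilon$, finitely many terms of $\Delta$ already separate the hypotheses. This proves the claim about fixed $\varepsilon$ in Section 5.

**Necessity.** Suppose that $n\le Bq^{1-1/t}$ along a subsequence, where $2\le t\le\tau(E)$. The risk is nonincreasing in $n$, so we may take $n=\lfloor Bq^{1-1/t}\rfloor$.

If $t=2$, apply Lemma 2 to $\mu=\delta_0$ and any $\nu\in\mathcal M$ with $V_E(\nu)>0$.

If $t\ge3$ and $\tau(E)<\infty$, take the pair constructed in Section A.2 at order $\tau(E)-1$, and let $L_0$ bound its supports. If $t\ge3$ and $\tau(E)=\infty$, take the pair from Lemma 1 at order $t-1$, with $F$ as in the proof of Proposition 2(a). This second pair exists for every $L$. In both cases, apply Lemma 3 with $\rho=\delta_0$ and $\delta=1$.

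In each case we have priors $\mu,\nu$ with $\liminf\Omega(\mathbb P_\mu,\mathbb P_\nu)>0$ along the subsequence. Coefficients drawn from $\mu$ always satisfy $H_0$. Coefficients drawn from $\nu$ satisfy $H_1$ with $\varepsilon=V_E(\nu)/2$, with probability tending to one. So (i) fails. ∎

### A.5. Theorem 3

**Upper bound.** Put $\tilde\psi(z)=\psi_\mu(z)-\sum_jz_j\psi_\mu(e_j)$. Then $\tilde\psi(0)=0$, and
$$\tilde\psi(w+e_j)=\tilde\psi(w)+\log K_\mu(w,e_j),\qquad \tilde\psi(z(\zeta))=\log K_\mu(\zeta)+\sum_{w\in\zeta}\tilde\psi(w).$$
By Proposition 2(c), we can choose $z$ such that $z-a$, $z$, and $z+a$ are $\tau$-sums. The second difference
$$J=\psi_\mu(z+a)+\psi_\mu(z-a)-2\psi_\mu(z)$$
is then a fixed linear combination of values of $\log K_\mu$ on $\tau$-lists.

These values of $K_\mu$ lie in a fixed compact subinterval of $(0,\infty)$. Estimate each by $\hat T_f$, where $f$ is the indicator of the ordered list divided by its probability, and truncate to that interval. Proposition 1 and $n\le q$ give $\mathbb E(\hat J-J)^2\le C\varepsilon_*^2$.

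Under $H_0$, we have $J=0$. The second derivative of $\psi_\mu$ along $a$ is the variance of $a^\top c$ under an exponential tilt of $\mu$. On the segment from $z-a$ to $z+a$, the tilting density is bounded below. Hence $J\ge V_E(\mu)/C_1$ for a constant $C_1$. Reject when $\hat J>\varepsilon/(2C_1)$, and apply Chebyshev's inequality.

**Lower bound.** If $\tau\ge3$, each coset of $N$ contains at most two $(\tau-1)$-sums, and we take $\mu_0,\nu_0$ from Lemma 1 with $F=\{0\}$. If $\tau=2$, take $\mu_0=\delta_0$ and any $\nu_0\in\mathcal M$ with $V_E(\nu_0)>0$. Set $\nu_\delta=(1-\delta)\mu_0+\delta\nu_0$.

The functions $K_{\nu_\delta}$ and $K_{\mu_0}$ agree on lists of length less than $\tau$. This is trivial for $\tau=2$, and otherwise follows because $e^{\psi}$ is linear in the measure. Differentiation in $\delta$ bounds their difference by $\delta B^l$ on lists of length $l$.

Take $\delta=\varepsilon_*/C_2$ with $C_2$ large. Lemma 3 gives $\Omega(\mathbb P_{\mu_0},\mathbb P_{\nu_\delta})\ge1/3$ for large $q$.

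Because $\varepsilon_*\ge q^{-1/2}$, we have $q\delta\to\infty$. With probability tending to one, at least $q\delta/2$ classes are drawn from $\nu_0$, and their empirical law has $V_E\ge V_E(\nu_0)/2$. The empirical law of all classes then has $V_E\ge\delta V_E(\nu_0)/4$. This proves the bound. ∎

### A.6. Theorem 4

**Sufficiency.** The set $\mathcal M_{r,\lambda}$ is compact, and $\mu\mapsto P_{\mathcal E(\mu)}$ is continuous on it. By (8) and compactness, it suffices to show that equivalent laws in this set have the same column space.

In (c), Theorem 1 gives $\mathcal E(\nu)\subseteq E$, and the dimensions agree. In (a), Proposition 2(a) with $l=1$ gives $\tau(E)=2$ for every $E$, so the same argument applies to all pairs. In (b), use order $\infty$, at which equivalent laws are translates.

**Necessity.** It suffices to find two priors with distinct column spaces of dimension $r$, with $r$th covariance eigenvalues exceeding $\lambda$, and with $\liminf\Omega>0$. Their empirical laws lie in $\mathcal M_{r,\lambda}$, with the same column spaces, with probability tending to one. A uniformly consistent estimator would then distinguish the priors.

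For (a), put independent fair signs $\pm L$ on two different sets of $r$ coordinates, and use Lemma 2.

For (b), suppose that $\liminf\log n/\log q<1$. By monotonicity in $n$, we may assume that $n=\lfloor q^{1-1/t}\rfloor$ along a subsequence, for some $t\ge2$. Choose $\eta\in(1,2)$ such that $z_1+\eta z_2$ separates the finitely many pairs $(z_1,z_2)$ arising from $t$-sums.

Let $U$ be the uniform law on $[-L/2,L/2]$. For $\eta'\ne\eta$ close to $\eta$, consider the equations
$$\int e^{(z_1+\eta z_2)v}\{1+g(v)\}\,dU(v)=\int e^{(z_1+\eta'z_2)v}\,dU(v),$$
one for each such pair. The exponentials on the left are linearly independent, so their Gram matrix is invertible. There is therefore a solution $g$ in their span, and $\|g\|_\infty\le1/2$ when $\eta'$ is close enough to $\eta$. The equation for $z=0$ shows that $(1+g)U$ is a probability law.

On $\mathbb R^d$, let $\mu_0$ be the law of $(v,\eta v,0,\dots,0)$ under $(1+g)U$. Let $\nu_0$ be the law of $(v,\eta'v,0,\dots,0)$ under $U$. These laws are $t$-equivalent. Let $\rho$ put independent fair signs $\pm L$ on $r-1$ other coordinates of $\mathbb R^p$.

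The laws $\rho*\mu_0$ and $\rho*\nu_0$ lie in $\mathcal M$. They have the same row support and distinct column spaces of dimension $r$. Their nonzero eigenvalues and row variances are at least $L^2/24>\lambda$. Lemma 3 with $\delta=1$ completes the proof. ∎

### A.7. Proposition 3

Here constants depend only on $s$, $L$, $\lambda$, and $\sigma$. Every class has probability comparable to $1/q$.

Let variable $j$ be relevant, and put $b_k=\mathbb E(x_j-\mathbb Ex_j\mid y=k)$. We have $\mathbb E(c_{yj}\mid x)=\partial_j\psi_\mu(x)$, and $\partial_j^2\psi_\mu\ge e^{-2sL}\lambda$ on $[0,1]^p$. Conditioning on the other covariates and using independence gives
$$L\sum_k\Pr(y=k)\,|b_k|\ \ge\ \operatorname{Cov}(x_j,c_{yj})\ \ge\ e^{-2sL}\lambda\sigma^2 .$$
Since $|b_k|\le1$, at least $q/C$ classes have $b_k^2\ge1/C$.

Let $n_k$ be the size of class $k$. It is binomial with mean comparable to $n/q$. Hence $\lfloor n_k/2\rfloor$ has mean comparable to $H/q$ and variance at most $CH/q$. Multinomial counts are negatively associated (Joag-Dev and Proschan 1983), so these variables have nonpositive covariances.

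By Chebyshev's inequality, the following holds with probability at least $1-C/H$: the number $W$ is comparable to $H$, and for each relevant $j$, at least $H/C$ pairs come from classes with $b_k^2\ge1/C$.

Condition on labels with this property. The summands of $S_j$ are independent and lie in $[-1,1]$. For relevant $j$, the mean of $S_j$ is at least $1/C$. This exceeds twice the selection threshold when $H/\log p$ is large enough, so Hoeffding's inequality bounds the probability of missing a relevant variable by $se^{-H/C}$.

For irrelevant $j$, the variable $x_j$ is independent of $y$, so $S_j$ has mean zero. Hoeffding's inequality bounds the probability of any false selection by $p(pW)^{-2}\le C/H$. ∎
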